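# Conditioning of the real transformations in stage-parallel preconditioners for Radau IIA methods with many stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stage-parallel preconditioners reduce the stage system of a $q$-stage Radau IIA method to $q$ real shifted solves by a change of basis in the stage index. We ask how well conditioned this change of basis can be. For the preconditioner that diagonalizes the lower-triangular factor $L_q$ of the inverse Butcher matrix, we find the limiting distribution of the shifts. We also prove that, for all large $q$, every eigenvector matrix of $L_q$ has condition number at least $6.41^q$.

For symmetric positive definite mass and stiffness matrices, we then construct transformations with condition number at most $\sqrt2$ in the quadrature norm. They place the preconditioned spectrum on the segment $1+i[-1,1]$ for every $q$, or in the real interval $[1,2]$ if the solves are done in two parallel batches.

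Finally, we prove a sharp threshold for one batch of $q$ solves, with shifts and transformations depending only on $q$. A worst-case $L^2$ contraction factor of $1/\sqrt2$ is compatible with bounded condition numbers, whereas any fixed smaller factor forces exponential growth.

## 1 Introduction

Fully implicit Runge–Kutta methods offer high order and strong stability, but every time step requires a large coupled solve. Consider
$$M\mathbf u'(t)+K\mathbf u(t)=\mathbf f(t),$$
where throughout $M,K\in\mathbb R^{n\times n}$ are symmetric positive definite. We use the Radau IIA method with $q\ge2$ stages, Butcher matrix $A_q$, weights $b_k$ and nodes $0<c_1<\dots<c_q=1$. A step of length $\tau$ leads to the matrix
$$\mathcal A=A_q^{-1}\otimes M+\tau I_q\otimes K .$$

Axelsson and Neytcheva [3] factorize $A_q^{-1}=L_qU_q$, with $U_q$ unit upper triangular, and diagonalize $L_q=T_q\Lambda_qT_q^{-1}$. Their preconditioner
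$$\mathcal P_L=L_q\otimes M+\tau I_q\otimes K=(T_q\otimes I_n)(\Lambda_q\otimes M+\tau I_q\otimes K)(T_q^{-1}\otimes I_n)$$
costs $q$ independent real solves; see also [2, 15]. A related device, based on a triangular approximation of $A_q$, is due to van der Houwen and de Swart [10]. Dravins, Serra-Capizzano and Neytcheva [6] analyse the spectrum of $\mathcal P_L^{-1}\mathcal A$ for fixed $q$. It is real for $q=2$ and has complex branches for $q=3$.

The matrix $T_q$ does not enter that analysis. However, it is applied with its inverse in every iteration, and its condition number measures how much errors in the inner solves can be amplified. For the complex diagonalization of Gauss Butcher matrices, exponential ill-conditioning has been observed empirically [11]. We know of no analysis for $T_q$, and we ask:

*How ill-conditioned is $T_q$ for large $q$, and is ill-conditioning the necessary price of real stage-parallel solves?*

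The answer has three parts.

- The eigenvalues of $L_q/q$ are asymptotically distributed as $2/(e\sin\theta)$, and no choice of $T_q$ has condition number below $6.41^q$ for large $q$ (Theorems 2 and 3).
- Other transformations, with condition number at most $\sqrt2$ in the quadrature norm, give a spectrum in $1+i[-1,1]$ with one batch of solves, or in $[1,2]$ with two (Theorem 4).
- With one batch, exponential ill-conditioning is unavoidable if the worst-case $L^2$ contraction factor is to stay uniformly below $1/\sqrt2$. This constant is sharp (Theorem 5).

The closest published result to Theorem 4 that we know is by Smears [16], for the related discontinuous Galerkin system. He obtains condition number at most 4 and the conjugate gradient (CG) factor $1/3$, using two shifted solves and one solve with $K$ per stage. Theorem 4 gives condition number at most 2 and the factor $3-2\sqrt2\approx0.172$, in a different energy norm, with one shifted solve per stage.

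Leveque, Bergamaschi, Martínez and Pearson [14] use the singular value decomposition of $A_q$. Under a hypothesis on the singular vectors, they locate the spectrum in the right half of the unit disk. For a single complex shift, the constants $2$ and $1/\sqrt2$ are familiar from [1, 4]. Here they are obtained without diagonalizing $A_q$.

Section 2 defines the class of preconditioners and Section 3 collects the tools. Section 4 treats $L_q$, Section 5 the well-conditioned construction, and Section 6 the threshold. Small examples and conclusions are in Sections 7 and 8.

## 2 Stage systems and real stage-parallel preconditioning

Norms and condition numbers $\kappa$ are Euclidean unless stated otherwise. Let $B=\operatorname{diag}(b_k)$, let $\varphi_0,\dots,\varphi_{q-1}$ be the orthonormal Legendre polynomials on $[0,1]$, and put $W=(\varphi_j(c_k))_{k,j}$. Radau quadrature is exact up to degree $2q-2$, so $W^TBW=I$. As in the $W$-transformation [7, Section IV.5], set
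$$D=W^{-1}A_q^{-1}W,\qquad \widehat{\mathcal A}=D\otimes M+\tau I_q\otimes K .$$

The Euclidean norm in these coordinates is the *quadrature norm* $(\sum b_k|y_k|^2)^{1/2}$ of the stage values, which equals the $L^2$ norm of their interpolant. Since $1/b_k=\sum_j\varphi_j(c_k)^2\in[1,q^2]$, we have $\kappa(W)\le q$. Exponential growth rates are therefore the same in both coordinate systems.

**Definition 2.1.** A *real stage-parallel preconditioner* for $\widehat{\mathcal A}$ is a matrix
$$\mathcal P=(S\otimes I_n)(\Lambda\otimes M+\tau I_q\otimes K)(R\otimes I_n),$$
where $S,R$ are real and invertible, $\Lambda=\operatorname{diag}(\lambda_k)$ is positive, and all three depend only on $q$.

The preconditioner $\mathcal P_L$ corresponds to $S=R^{-1}=W^{-1}T_q$. As in [6], diagonalizing $\tau M^{-1}K$ reduces $I-\mathcal P^{-1}\widehat{\mathcal A}$ to the matrices
$$E(\mu)=I-R^{-1}(\Lambda+\mu)^{-1}S^{-1}(D+\mu),\qquad\mu>0 .$$
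We define the *contraction factor* $\rho(\mathcal P)=\sup_{\mu>0}\|E(\mu)\|$. It is the best bound for $\|I-\mathcal P^{-1}\widehat{\mathcal A}\|$, in the norm induced by $I_q\otimes M$, that holds for all $M$, $K$ and $\tau$.

## 3 Theoretical tools

### 3.1 Structure of the Radau IIA matrices

The node polynomial is $\psi(t)=\prod_k(1-t/c_k)={}_2F_1(-q,q;1;t)$. Its hypergeometric equation reads
$$(t\psi')'=-q^2\phi,\qquad \phi=\psi/(1-t).\tag{3.1}$$
The classical asymptotics of Gauss–Jacobi rules [17, Theorem 8.9.1 and Section 15.3] give, uniformly for $k/q$ in compact subsets of $(0,1)$,
$$c_k=\sin^2\frac{\pi k}{2q}+o(1),\qquad b_k=\frac{\pi}{2q}\sin\frac{\pi k}{q}\,(1+o(1)).\tag{3.2}$$

If $\deg p\le q$ and $p(0)=0$, then $A_q^{-1}$ maps $(p(c_k))_k$ to $(p'(c_k))_k$. Identify vectors $y,z\in\mathbb R^q$ with their interpolants of degree at most $q-1$. Taking $p=y-y(0)\psi$ and using $\int_0^1\psi z'=0$, we obtain the well-known discontinuous Galerkin form
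$$a(y,z):=z^TBA_q^{-1}y=\int_0^1y'z\,dt+y(0)z(0).$$
In particular,
$$a(y,z)+a(z,y)=y(0)z(0)+y(1)z(1).\tag{3.3}$$

The entry $D_{jk}=a(\varphi_k,\varphi_j)$ equals $\sqrt{(2j+1)(2k+1)}$ for $j\le k$, and $(-1)^{j+k}$ times this number for $j>k$. The following properties result.

- **(D1)** $D+D^T\succeq0$, and $D^T=JDJ$ with $J=\operatorname{diag}((-1)^j)$.
- **(D2)** $X:=D^{-1}=\Delta^{-1}\widehat X\Delta^{-1}$, where $\Delta=\operatorname{diag}(\sqrt{2j+1})$ and $2\widehat X$ is tridiagonal with subdiagonal $1$, superdiagonal $-1$ and diagonal $(1,0,\dots,0,1)$. Thus $\|\widehat X\|\le1$, $X+X^T$ has rank two, and $\det D=q(q+1)\cdots(2q-1)$.
- **(D3)** The eigenvalues of $D$ have positive real part. Indeed, an eigenvector of $X$ for a purely imaginary eigenvalue would lie in $\ker(X+X^T)$. Its first component would vanish, and then all others by the three-term recurrence.

### 3.2 Fractional powers

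By (D3), the principal powers $D^\beta$ exist and are real. The next lemma is a finite-dimensional form of the dilation theory of accretive operators. Inequalities of this type go back to Kato [13].

**Lemma 3.1.** *There are Hermitian matrices $\Pi(\xi)\succeq0$ such that*
$$D^\beta=\int_{\mathbb R}(i\xi)^\beta\,\Pi(\xi)\,d\xi,\qquad -1<\beta<1.\tag{3.4}$$
*Moreover, for all $y$,*
$$2^{-1/2}\|D^{-1/4}y\|^2\le\operatorname{Re}\langle D^{-1/2}y,y\rangle\le2^{1/2}\|D^{-1/4}y\|^2 .\tag{3.5}$$

*Proof.* Put
$$2\pi\,\Pi(\xi)=(D-i\xi)^{-1}+(D^T+i\xi)^{-1}=(D-i\xi)^{-*}(D+D^T)(D-i\xi)^{-1}.$$
The function $(D-z)^{-1}+(D^T+z)^{-1}$ is $O(|z|^{-2})$, and its second term is holomorphic for $\operatorname{Re}z\ge0$. Closing the contour to the right gives (3.4). In particular, $\int\Pi=I$.

Let $m=\operatorname{Re}\langle D^{-1/2}y,y\rangle=2^{-1/2}\int|\xi|^{-1/2}\langle\Pi y,y\rangle\,d\xi$. By (3.4) and Cauchy–Schwarz, both $|\langle D^{-1/4}y,x\rangle|^2$ and $|\langle D^{-1/4}x,y\rangle|^2$ are at most $\sqrt2\,m\|x\|^2$. Hence $\|D^{-1/4}y\|^2$ and $\|(D^{-1/4})^Ty\|^2$ are at most $\sqrt2\,m$. The first bound is the left inequality in (3.5). The second, with $m\le\|D^{-1/4}y\|\,\|(D^{-1/4})^Ty\|$, gives the right one. ∎

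### 3.3 Classical results

We use three further facts; see [8] for (F1) and (F2), and [9, Section 3.3] for (F3).

- **(F1)** If $F$ is entire and $|F(x)|\le C(1+|x|)^pe^{\pi|\operatorname{Im}x|}$, then $\widehat F$ is supported in $[-\pi,\pi]$ (Paley–Wiener–Schwartz). By Poisson summation, $\sum_mF(m)e^{-im\vartheta}=\widehat F(\vartheta)$ as distributions on $(-\pi,\pi)$.
- **(F2)** Holomorphic functions on the two sides of a circular arc, with polynomial growth towards it and equal distributional boundary values, continue each other analytically.
- **(F3)** With singular values in decreasing order, $\prod_{j\le m}\sigma_j(YZ)\le\prod_{j\le m}\sigma_j(Y)\sigma_j(Z)$ (Horn). For invertible $Y$, $\sum_j\bigl|\log|\lambda_j(Y)|\bigr|\le\sum_j|\log\sigma_j(Y)|$ (Weyl).

## 4 Spectral analysis: the triangular factor

In this section $\lambda_k$ is the $k$th diagonal entry of $L_q$, and $N=L_q^{-1}$.

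### 4.1 The entries of $L_q^{-1}$

Fix $0\le k<q$. Suppose that $\deg p\le q$, $p(0)=0$, $p'(c_j)=0$ for $j\le k$, and $p(c_j)=0$ for $j>k$. Then
$$0=\sum_j b_j\frac{p(c_j)p'(c_j)}{c_j}=\int_0^1\frac{pp'}{t}\,dt=\frac{p(1)^2}{2}+\frac12\int_0^1\frac{p^2}{t^2}\,dt ,$$
so $p=0$. The leading principal submatrices of $A_q^{-1}$ are therefore invertible, and the LU factorization exists. There is also a unique polynomial $w_k$ of degree at most $q$ with
$$w_k(0)=0,\qquad w_k'(c_j)=0\quad(j\le k),\qquad w_k(c_j)=1\quad(j>k).$$

By Rolle's theorem, $w_k'$ has a zero in each interval $(c_j,c_{j+1})$ with $k<j<q$. Together with $c_1,\dots,c_k$, these are $q-1$ zeros, so they are simple and there are no others. Thus $w_k'(c_j)$ alternates in sign for $j>k$, as does $\psi'(c_j)$. Partial fractions give, with a sign $\epsilon$,
$$w_k'=\epsilon\,\phi f,\qquad f(t)=\sum_{j>k}r_j\frac{1-t}{c_j-t},\qquad r_j>0 .\tag{4.1}$$
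Both $f$ and
$$f_1:=q^{-2}(1-t)(tf')'=q^{-2}\sum_{j>k}r_j(1-c_j)\,\frac{1-t}{c_j-t}\,\frac{c_j+t}{(c_j-t)^2}$$
are nonnegative and nondecreasing on $[0,c_{k+1})$.

Next we use Sonin's classical monotonicity device. Put $c_0=0$ and $\Phi(t)=\int_0^t\phi=-t\psi'/q^2$. Then $\Phi(c_j)=(-1)^{j-1}\alpha_j$ with $\alpha_j\ge0$. By (3.1),
$$\bigl(\Phi^2+q^{-2}t(1-t)\phi^2\bigr)'=q^{-2}\phi^2 .$$
Hence the $\alpha_j$ increase, and so do the areas $\int_{c_{j-1}}^{c_j}|\phi|=\alpha_{j-1}+\alpha_j$.

For a nonnegative nondecreasing weight $\chi$, the integral $\int_0^{c_j}\phi\chi$ is therefore an alternating sum with nondecreasing terms, so that $(-1)^{j-1}\int_0^{c_j}\phi\chi\ge0$. Taking $\chi=f$ and using $w_k(c_{k+1})=1$, we find
$$\epsilon=(-1)^k,\qquad(-1)^{k+1-j}w_k(c_j)\ge0\quad(j\le k+1).\tag{4.2}$$

For $1\le j\le k$, two integrations by parts give
$$\int_0^{c_j}\phi f+\int_0^{c_j}\phi f_1=\Phi(c_j)f(c_j).$$
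The two integrals have the same sign, so $|w_k(c_j)|\le\alpha_jf(c_j)$. Consequently
$$|w_k(c_j)|+|w_k(c_{j+1})|=\int_{c_j}^{c_{j+1}}|\phi|f\ge2\alpha_jf(c_j)\ge2|w_k(c_j)| ,$$
that is,
$$|w_k(c_1)|\le\dots\le|w_k(c_k)|\le1 .\tag{4.3}$$

Now let $\mathcal V_k$ be the span of the first $k$ coordinate vectors, and let $s_k=(1-w_k(c_j))_j\in\mathcal V_k$. For $z\in\mathcal V_k$ we have $a(s_k,z)=a(1,z)=z(0)$. Taking $z=s_k$ in (3.3) shows that $s_k(0)\in\{0,2\}$.

As a polynomial, $s_k=1-w_k+\gamma\psi$ with $\gamma=\lim_{t\to\infty}w_k/\psi$. By (4.1), $q\gamma=(-1)^{k+1}\sum r_j$. Hence $s_k(0)=1+\gamma=1-(-1)^k$, and (3.3) yields
$$a(z,s_k)=(-1)^{k+1}z(0),\qquad z\in\mathcal V_k .$$

For $1\le k<q$, put $v=s_k+s_{k-1}$ and $g_k=1-w_k(c_k)\in[1,2]$. Then $a(z,v)=0$ on $\mathcal V_{k-1}$, and $a(s_k,v)=v(0)=2$. So $a(z,v)=2z_k/g_k$ on $\mathcal V_k$.

The row vector $\frac12g_kv^TB$ is thus supported on the first $k$ indices, and its product with $A_q^{-1}$ has first $k$ entries $(0,\dots,0,1)$. These properties characterize the $k$th row of $N$. We have proved the following.

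**Theorem 1.** *For $1\le j\le k<q$,*
$$N_{kj}=\tfrac12\,g_kb_j\bigl(2-w_k(c_j)-w_{k-1}(c_j)\bigr).\tag{4.4}$$
*In particular, $\lambda_k=2/(b_kg_k^2)$ and $\frac12\le b_k\lambda_k\le2$.*

The last row of $N=U_qA_q$ is $(b_1,\dots,b_q)$. By (4.2) and (4.3), all entries of $N$ on and below the diagonal are positive.

### 4.2 Distribution of the shifts

**Theorem 2.** *As $q\to\infty$, uniformly for $k/q$ in compact subsets of $(0,1)$,*
$$g_k\to\sqrt{2e/\pi},\qquad b_k\lambda_k\to\frac\pi e,\qquad\lambda_k=\frac{2q}{e\sin(\pi k/q)}\,(1+o(1)).$$
*Consequently, for every $\chi\in C_c(\mathbb R)$,*
$$\frac1q\sum_{k=1}^q\chi(\lambda_k/q)\to\frac1\pi\int_0^\pi\chi\Bigl(\frac{2}{e\sin\theta}\Bigr)d\theta .$$

*Proof.* By Theorem 1 and (3.2), only the first limit needs proof. It suffices to show that every sequence of pairs $(q,k)$ with $q\to\infty$ and $k/q$ converging in $(0,1)$ has a subsequence along which it holds.

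*Step 1: a local limit.* Put $h=\pi\sqrt{c_k(1-c_k)}/q$ and
$$\Psi_q(x)=\frac{\psi(c_k+hx)}{h\psi'(c_k)},\qquad F_q(x)=1-w_k(c_k+hx),\qquad x_m=\frac{c_{k+m}-c_k}{h}.$$
By (3.1), $\Psi_q''+o(1)\Psi_q'+(\pi^2+o(1))\Psi_q=0$ locally uniformly in $\mathbb C$, with $\Psi_q(0)=0$ and $\Psi_q'(0)=1$. Hence $\Psi_q\to\sin(\pi x)/\pi$ locally uniformly, and $x_m\to m$ for each integer $m$.

By (4.1) and (4.2),
$$-F_q'(x)=\Psi_q(x)\sum_{m\ge1}\tilde r_m\frac{x_m}{x_m-x},\qquad\tilde r_m>0 .$$
Integration over $(0,x_1)$ gives $\sum\tilde r_m\int_0^{x_1}\Psi_q\le g_k\le2$. So $\sum\tilde r_m$ is bounded, and
$$|F_q'(x)|\le C|\Psi_q(x)|\Bigl(1+\frac{|x|}{\min_{m\ge1}|x_m-x|}\Bigr).$$
By the maximum principle and Montel's theorem, a subsequence of $F_q$ converges locally uniformly to an entire function $F$ with $|F'(x)|\le C(1+|x|)e^{\pi|\operatorname{Im}x|}$.

The limit satisfies $F(m)=0$ for integers $m\ge1$ and $F'(m)=0$ for integers $m\le0$. By (4.2) and (4.3),
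$$F(-m)=1+(-1)^m\omega_m,\qquad1\ge\omega_0\ge\omega_1\ge\dots\ge0 .\tag{4.5}$$
It remains to compute $F(0)=\lim g_k$.

*Step 2: a Wiener–Hopf problem.* Define
$$Y_+(\zeta)=\sum_{m\ge0}F(-m)\zeta^m\quad(|\zeta|<1),\qquad Y_-(\zeta)=\sum_{m\ge1}F'(m)\zeta^{-m}\quad(|\zeta|>1).$$
By (F1), their boundary values at $\zeta=e^{i\vartheta}$ satisfy $Y_-=i\vartheta\,Y_+$ on the arc $|\vartheta|<\pi$.

Let $a_m=a_{-m}=O(m^{-2})$ be the Fourier coefficients of $\log\frac{\vartheta}{2\sin(\vartheta/2)}$ on $(-\pi,\pi)$. Put $\Gamma(\zeta)=\exp\sum_{m\ge1}a_m\zeta^m$ and
$$u_+(\zeta)=(1+\zeta)^{1/2}\,\Gamma(\zeta),\qquad u_-(\zeta)=\frac{(1+1/\zeta)^{1/2}}{e^{a_0}\,\Gamma(1/\zeta)} .$$
These functions are bounded inside and outside the unit circle, respectively. They extend analytically across the arc, because the expanded function is real-analytic there. On the arc,
$$\frac{u_+}{u_-}=\frac{e^{i\vartheta/2}\,\vartheta}{2\sin(\vartheta/2)}=\frac{i\vartheta}{1-1/\zeta}.$$
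By (F2), $(1-\zeta)u_+Y_+$ and $-\zeta u_-Y_-$ define a single function $\Omega$, holomorphic on the Riemann sphere except possibly at $-1$.

Near $-1$ we have $|\Omega(\zeta)|\le C\,\bigl|1-|\zeta|\bigr|^{-2}$. Apply the sub-mean-value inequality to $|\Omega|^{1/4}$ on the disk of radius $|\zeta+1|/2$ about $\zeta$. This gives $|\Omega(\zeta)|\le C'|\zeta+1|^{-2}$, so $-1$ is at worst a pole. On the radius $(-1,0)$, however, (4.5) gives $\Omega=O((1+\zeta)^{-1/2})$. The singularity is removable, and $\Omega$ is constant.

Now $\Omega(0)=F(0)$, and by (4.5), $(1-\zeta)Y_+(\zeta)\to1$ as $\zeta\uparrow1$. Thus $F(0)=u_+(1)$. Evaluating the Fourier series at $\vartheta=0$ gives $a_0+2\sum_{m\ge1}a_m=0$. Since $\log(2\sin(\vartheta/2))$ has mean zero on $(0,\pi)$, we also have $a_0=\log\pi-1$. Hence $F(0)=\sqrt2\,e^{-a_0/2}=\sqrt{2e/\pi}$. ∎

### 4.3 Conditioning of the eigenvector matrix

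**Theorem 3.** *Let $\kappa_q$ be the infimum of $\kappa(T)$ over all $T$ that diagonalize $L_q$, with $\kappa_q=\infty$ if there is none. Then*
$$\liminf_{q\to\infty}\kappa_q^{1/q}\ \ge\ 2e^{4G/\pi}=6.419\ldots,$$
*where $G$ is Catalan's constant.*

*Proof.* Fix $0<\varepsilon<\frac12$. Let $\mathcal I=\{k:\varepsilon q\le k\le(1-\varepsilon)q\}$, let $N_{\mathcal I}$ be the corresponding diagonal block of $N$, and put $\nu_k=1/\lambda_k$ and $z=(1+\varepsilon)e/(2q)$. By Theorem 2, uniformly on $\mathcal I$,
$$\frac{\nu_k}{z}=\frac{\sin(\pi k/q)}{1+\varepsilon}+o(1).\tag{4.6}$$
In particular, $z>\nu_*:=\max_{\mathcal I}\nu_k$ for large $q$.

Suppose that $T$ diagonalizes $N$. Since $N$ is triangular, $p(N_{\mathcal I})=p(N)_{\mathcal I}$ for every polynomial $p$, so $N_{\mathcal I}$ is diagonalizable too. Choose $p(\nu)=1/(z-\nu)$ on the spectrum of $N_{\mathcal I}$, and $p=0$ at the other eigenvalues of $N$. Then
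$$\|(z-N_{\mathcal I})^{-1}\|\le\|p(N)\|\le\frac{\kappa(T)}{z-\nu_*}.\tag{4.7}$$

As $\sqrt{2e/\pi}=1.315\ldots$, we have $1.3<g_k<1.4$ on $\mathcal I$ for large $q$. For $j<k$ in $\mathcal I$, the numbers $w_k(c_j)$ and $w_{k-1}(c_j)$ have opposite signs by (4.2), and moduli below $0.4$ by (4.3). Hence (4.4) gives
$$N_{kj}\ge\tfrac12\cdot1.3\cdot1.6\,b_j>\tfrac12\cdot1.4^2\,b_j>\nu_j .$$

Thus $N_{\mathcal I}\ge\widetilde N$ entrywise, where $\widetilde N$ is lower triangular with $\widetilde N_{kj}=\nu_j$ for $j\le k$. By the Neumann series, $(z-N_{\mathcal I})^{-1}\ge(z-\widetilde N)^{-1}$ entrywise.

The solution of $(z-\widetilde N)x=(1,\dots,1)^T$ satisfies $z(x_k-x_{k-1})=\nu_kx_k$. Its last entry is therefore $z^{-1}\prod_{\mathcal I}(1-\nu_k/z)^{-1}$. With (4.7), this gives
$$\kappa(T)\ge\frac{1-\nu_*/z}{\sqrt q}\prod_{k\in\mathcal I}\Bigl(1-\frac{\nu_k}{z}\Bigr)^{-1}.$$
Take logarithms, use (4.6), and let first $q\to\infty$ and then $\varepsilon\downarrow0$. By monotone convergence,
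$$\liminf_{q\to\infty}\frac{\log\kappa_q}{q}\ge-\frac1\pi\int_0^\pi\log(1-\sin\theta)\,d\theta=\log2+\frac{4G}{\pi}.\qquad∎$$

## 5 Spectral analysis: localization with well-conditioned transformations

For parabolic equations, a suitable change of test functions makes the problem coercive in a space with half a time derivative [12]. We use a matrix version of this idea, and then precondition by the symmetric part, as Concus and Golub do [5]. Consider
$$\mathcal B=(D^{-1/4}\otimes I_n)\,\widehat{\mathcal A}\,(D^{-1/4}\otimes I_n)=D^{1/2}\otimes M+\tau D^{-1/2}\otimes K .$$
The numbers $(i\xi)^{\pm1/2}$ have arguments $\pm\pi/4$, and $\Pi\otimes M$, $\Pi\otimes K$ are positive semidefinite. Hence (3.4) gives
$$|\operatorname{Im}\langle\mathcal Bx,x\rangle|\le\operatorname{Re}\langle\mathcal Bx,x\rangle,\qquad x\in\mathbb C^{qn}.\tag{5.1}$$

Again by (3.4), the symmetric parts $H_\pm$ of $D^{\pm1/2}$ are positive definite. By (D1) they commute with $J$, while the skew parts anticommute with $J$. If the even Legendre indices are listed first, the symmetric parts are block diagonal and the skew parts are block off-diagonal.

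Solving one symmetric definite eigenproblem for each parity, we obtain a real matrix $V$ commuting with $J$ such that
$$V^TH_-V=I,\qquad V^TH_+V=\Lambda ,$$
with $\Lambda$ positive diagonal. Set
$$S=D^{1/4}V^{-T},\qquad R=V^{-1}D^{1/4}.\tag{5.2}$$
With $y=D^{1/4}x$ we have $\|Rx\|^2=\langle H_-y,y\rangle$. By (3.5), the singular values of $R$ lie in $[2^{-1/4},2^{1/4}]$. The same holds for $S$, because $S^T=JRJ$.

The transformed matrix is
$$(S^{-1}\otimes I_n)\,\widehat{\mathcal A}\,(R^{-1}\otimes I_n)=(V\otimes I_n)^T\mathcal B\,(V\otimes I_n)=\begin{bmatrix}\mathcal D_1&\mathcal F\\-\mathcal F^T&\mathcal D_2\end{bmatrix},\tag{5.3}$$
where $\operatorname{diag}(\mathcal D_1,\mathcal D_2)=\Lambda\otimes M+\tau I_q\otimes K$. Applying $\mathcal F$ needs only products with $M$ and $K$. Inequality (5.1) is invariant under congruence, so
$$\mathcal C=\mathcal D_1^{-1/2}\mathcal F\mathcal D_2^{-1/2}\quad\text{satisfies}\quad\|\mathcal C\|\le1 .$$

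Define
$$\mathcal P_1=(S\otimes I_n)\begin{bmatrix}\mathcal D_1&0\\0&\mathcal D_2\end{bmatrix}(R\otimes I_n),\qquad\mathcal P_2=(S\otimes I_n)\begin{bmatrix}\mathcal D_1&0\\-\mathcal F^T&\mathcal D_2\end{bmatrix}(R\otimes I_n).$$
Then $\mathcal P_1^{-1}\widehat{\mathcal A}$ and $\mathcal P_2^{-1}\widehat{\mathcal A}$ are similar, respectively, to
$$\begin{bmatrix}I&\mathcal C\\-\mathcal C^T&I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}I&\mathcal C\\0&I+\mathcal C^T\mathcal C\end{bmatrix}.$$
Together with the standard CG error bound, this proves the next theorem.

**Theorem 4.** *Let $q\ge2$, $\tau>0$, and let $M,K$ be symmetric positive definite. The matrices (5.2) depend only on $q$ and satisfy $\kappa(S),\kappa(R)\le\sqrt2$. Moreover:*

- *$\mathcal P_1$ is a real stage-parallel preconditioner, and the eigenvalues of $\mathcal P_1^{-1}\widehat{\mathcal A}$ lie on the segment $1+i[-1,1]$.*
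- *Applying $\mathcal P_2^{-1}$ takes $\lceil q/2\rceil$ independent real shifted solves, followed by $\lfloor q/2\rfloor$ more. The eigenvalues of $\mathcal P_2^{-1}\widehat{\mathcal A}$ are real and lie in $[1,2]$, and at least $\lceil q/2\rceil n$ of them equal $1$.*
- *The Schur complement $\mathcal S=\mathcal D_2+\mathcal F^T\mathcal D_1^{-1}\mathcal F$ of (5.3) satisfies $\mathcal D_2\preceq\mathcal S\preceq2\mathcal D_2$. CG for $\mathcal S$, preconditioned by $\mathcal D_2$, uses $q$ real shifted solves per step. After $m$ steps, the error in the $\mathcal S$-norm is at most $2(3-2\sqrt2)^m$ times the initial error.*

**Remark 5.1.** Only (D1) and (D3) were used. Theorem 4 therefore also holds for Gauss methods, whose matrix $X$ is that of (D2) with the last diagonal entry replaced by zero [7].

## 6 Conditioning analysis: a sharp threshold

Write $E_0=E(0)$ and $E_\infty=\lim_{\mu\to\infty}E(\mu)=I-R^{-1}S^{-1}$.

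**Theorem 5.** *Let $q\ge2$.*

**(a)** *There is a real stage-parallel preconditioner with $\kappa(S)=1$, $\kappa(R)\le\sqrt2$ and $\rho(\mathcal P)\le1/\sqrt2$.*

**(b)** *Let $0<\delta<1$. If a real stage-parallel preconditioner satisfies*
$$\bigl(\|E_0\|^2+\|E_\infty\|^2\bigr)^{1/2}\le1-\delta,\tag{6.1}$$
*in particular if $\rho(\mathcal P)\le(1-\delta)/\sqrt2$, then*
$$\kappa(S)\ge\exp\Bigl(\frac{\delta\,q}{52\log(30/\delta)}-1\Bigr).$$

*Proof of (a).* The example modifies the singular value preconditioner of [14]. Let $D=HQ$ be the polar decomposition, with $H$ positive definite and $Q$ orthogonal. If $Qx=\zeta x$, then $\langle Dx,x\rangle=\zeta\langle Hx,x\rangle$, so $\operatorname{Re}\zeta\ge0$. Hence $Q_s=(Q+Q^T)/2\succeq0$, and the singular values of $I+Q$ lie in $[\sqrt2,2]$.

Write $H=S\Lambda S^T$ with $S$ orthogonal, and take $R=S^T(I+Q)$. Then
$$E(\mu)^T=(H+\mu Q^T)(H+\mu)^{-1}(I+Q^T)^{-1}.$$
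For real $y$, use $\langle Q_s(H-\mu)y,(H-\mu)y\rangle\ge0$ and $\langle Q^THy,y\rangle=\langle Dy,y\rangle\ge0$ to obtain
$$\begin{aligned}\tfrac12\|(I+Q^T)(H+\mu)y\|^2&=\|(H+\mu)y\|^2+\langle Q_s(H+\mu)y,(H+\mu)y\rangle\\&\ge\|Hy\|^2+\mu^2\|y\|^2+4\mu\langle Q_sHy,y\rangle\\&\ge\|Hy\|^2+\mu^2\|y\|^2+2\mu\langle QHy,y\rangle\\&=\|(H+\mu Q^T)y\|^2 .\end{aligned}$$
Thus $\|E(\mu)\|\le1/\sqrt2$. ∎

*Proof of (b).* Put $C=S\Lambda^{-1}S^{-1}$. By the definition of $E$,
$$(I-E_\infty)C=(I-E_0)X .\tag{6.2}$$
We show that $C-z$ is bounded below on a subspace of codimension two, although many eigenvalues of $C$ are close to one number $z>0$.

*Step 1: the lower bound.* For real $x\in\ker(X+X^T)$ and any $z>0$, we have $\|(X-z)x\|^2=\|Xx\|^2+z^2\|x\|^2$. By (6.2),
$$(I-E_\infty)(C-z)x=(X-z)x-E_0Xx+zE_\infty x .$$
By Cauchy–Schwarz and (6.1), the last two terms together have norm at most $(1-\delta)\|(X-z)x\|$. Since $\|I-E_\infty\|\le2$,
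$$\|(C-z)x\|\ge\frac{\delta z}{2}\|x\|,\qquad x\in\ker(X+X^T).\tag{6.3}$$

*Step 2: a cluster of eigenvalues.* By (D2) and (F3), $\prod_{j\le m}\sigma_j(qX)\le q^m/m!\le e^q$ for every $m\le q$. Also $\det(qX)\ge2^{-q}$. Therefore
$$\sum_j|\log\sigma_j(qX)|=2\sum_j\log^+\sigma_j(qX)-\log\det(qX)\le q(2+\log2).$$
By (6.1) and (6.2), $\sigma_j(C)/\sigma_j(X)\in[\delta/2,2/\delta]$. As $4e^2<30$, Weyl's inequality gives
$$\sum_j|\log(q/\lambda_j)|\le q\ell,\qquad\ell=\log(30/\delta).$$

So at least $q/2$ of the numbers $\log(q/\lambda_j)$ lie in $[-2\ell,2\ell]$. Cover this interval by at most $13\ell/\delta$ intervals of length $\delta/3$. One of them, with midpoint $\log(qz)$, contains $m\ge\delta q/(26\ell)$ of the numbers. For the corresponding indices,
$$|\lambda_j^{-1}-z|\le(e^{\delta/6}-1)z\le\frac{\delta z}{2e}.\tag{6.4}$$

*Step 3: iteration.* Let $\mathcal X$ be the span of the corresponding $m$ columns of $S$, and let $p=\lfloor(m-1)/2\rfloor$. The conditions
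$$(C-z)^jx\in\ker(X+X^T),\qquad0\le j<p,$$
are at most $2p<m$ linear equations, so some nonzero $x\in\mathcal X$ satisfies them. By (6.3) and (6.4),
$$\Bigl(\frac{\delta z}{2}\Bigr)^p\|x\|\le\|(C-z)^px\|\le\kappa(S)\Bigl(\frac{\delta z}{2e}\Bigr)^p\|x\| .$$
Hence $\kappa(S)\ge e^p\ge e^{m/2-1}$. ∎

**Remark 6.1 (replacing $L_q$).** If $R=S^{-1}$, then $E_\infty=0$. Suppose $L_q$ is replaced by any real diagonalizable matrix $Y$ with positive eigenvalues, such that $\|I-Y^{-1}A_q^{-1}\|\le1-\delta$ in the quadrature norm with $\delta$ fixed. Then the eigenvectors of $Y$ are exponentially ill-conditioned. Theorem 3 needs no such hypothesis.

**Remark 6.2 (scope).** Theorem 5 concerns the norm of one iteration with one batch of $q$ solves. It gives no lower bound for spectral radii or Krylov convergence rates, and it does not apply to $\mathcal P_2$.

## 7 Illustrations for small $q$

The following values come from closed formulas. We report no numerical experiments.

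For $q=2$ we have $w_1=3t^2-2t$ and $g_1=4/3$. Theorem 1 gives $\lambda_1=3/2$, in agreement with [6], and $b_1\lambda_1=1.125$. For $q=3$, the matrix $L_3^{-1}$ listed in [6] gives $b_1\lambda_1\approx1.21$ and $b_2\lambda_2\approx1.06$. The limit in Theorem 2 is $\pi/e\approx1.156$.

For Theorem 4 with $q=2$, the matrix $D^{1/2}$ is a multiple of $D+\sqrt6\,I$. Let $\mu$ be an eigenvalue of $\tau M^{-1}K$ and put $s=\mu/\sqrt6$. The corresponding eigenvalues of $\mathcal P_2^{-1}\widehat{\mathcal A}$ are $1$ and
$$1+\frac{3(1-s)^2}{\bigl(1+\sqrt6+s(3+\sqrt6)\bigr)\bigl(3+\sqrt6+s(1+\sqrt6)\bigr)}\ \in\ [1,\,1.16].$$

## 8 Conclusions

The real diagonalization of $L_q$ becomes exponentially ill-conditioned as the number of stages grows. For symmetric positive definite $M$ and $K$, this can be avoided: transformations with condition number at most $\sqrt2$ in the quadrature norm give spectral enclosures independent of $q$. Within Definition 2.1, exponential growth cannot be avoided if the contraction factor is to stay uniformly below $1/\sqrt2$.

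Unlike $\mathcal P_L$, the new preconditioners do not become exact as $\mu\to\infty$, so $\mathcal P_L$ may remain preferable for small $q$. Three questions are left open.

- Theorem 3 is an asymptotic lower bound. We have not determined the exact growth rate, nor proved that $L_q$ is diagonalizable for every $q$.
- We do not know whether a fixed contraction factor below $1/\sqrt2$ is attainable for all $q$, even with exponentially ill-conditioned transformations.
- Theorem 4 assumes exact inner solves and symmetric $K$. Inexact solves and convection terms need a separate analysis.
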